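# Necessary and Sufficient Conditions for Collapse-Free Current Limiting in Grid-Forming Inverter Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid-forming (GFM) inverter can lose its equilibrium at the instant its current limiter is activated. This paper determines which current-limiting laws rule out every loss of equilibrium. A law is the steady-state curve relating terminal voltage to active and reactive current. The setting is a balanced linear network, possibly meshed and lossy, with stiff sources and any number of inverters. A law is shown to be collapse-free on all networks of strength above $\sigma$ if and only if it covers all voltages, its reactive current never exceeds $\sigma$ times the voltage, and an explicit $2\times2$ matrix is monotone along it. For a per-unit power setpoint $0\le P^*<1$, such laws exist exactly when $\sigma\ge\sqrt{1-P^{*2}}$. The operating points they can reach are found in closed form: overvoltage requires no reduction of power or current, whereas deep sags require both. Each such law is realised by a local droop controller with a circular limiter. With a sufficiently large voltage-loop time constant, the controller is globally exponentially stable on any stable linear network of strength above $\sigma$, electromagnetic dynamics included. For RL networks, the required time constant is bounded independently of size and topology.

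## I. Introduction

GFM inverters are expected to support the grid through large voltage disturbances, although their semiconductors tolerate little overcurrent. A current limiter is therefore indispensable. It also changes the steady-state equations and can remove the operating point, much as generator reactive-power limits do [1].

Lin, Preece and Papadopoulos [2] analysed this effect for the circular current limiter (CCL), building on the equivalent circuit in [3]. They considered one inverter behind a Thevenin impedance. At the upper boundary voltage (UBV), activation always destroys the equilibrium. At the lower boundary voltage (LBV), the equilibrium either disappears at once or persists until a later saddle node. They also noted that the best limiting scheme is not known. Their results raise a design question: is collapse an unavoidable consequence of a hard current limit and, if not, which limiters avoid it?

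Existing network results concern particular controllers. Saturation-informed and cross-forming controls [4], [5] recover an equivalent unsaturated system. This gives sufficient stability conditions on reduced models without electromagnetic dynamics. An energy function for reactive limiters on quasi-static inductive networks provides region-of-attraction estimates [6]. The existence of a multi-converter equilibrium has been proved for an optimisation-based controller [7]. For a single grid-following converter, it is known that zero current, or a current matched to the line angle, always leaves an equilibrium [8]. None of these works characterises the laws that avoid collapse on an unknown network.

This paper gives that characterisation for balanced linear networks with stiff sources. Its contributions are as follows.

1. A necessary and sufficient condition is derived for a law to be collapse-free on every network above a given strength (Theorem 1). If active power is nondecreasing in voltage, single-inverter Thevenin grids already contain the worst case.
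2. The sharp strength threshold is found, together with an exact test for whether a finite table of ride-through currents can be met without collapse (Theorem 2).
3. Every law satisfying the condition is realised by a local controller that is globally exponentially stable on stable linear network dynamics, provided one time constant is large enough (Theorem 3). The steady-state condition is thus also the exact condition for global stabilisability.

Several ingredients are established. Uniqueness through monotonicity goes back to Minty [9] and was applied to power flow in [10]. The secant circles in Section III are related to scaled relative graphs [11]. The strength measure is a form of the generalised short-circuit ratio [12], also used in [4]. Scaling the power setpoint by the squared voltage, and integrating a rotated current error, come from dispatchable virtual oscillator control [13].

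Section II introduces the model. Sections III and IV derive the condition and solve it, and Section V gives the controller. Section VI evaluates an example, and Section VII concludes.

## II. Steady-State Modelling of Current-Limited Inverter Networks

### A. Limiting Laws

Consider one inverter, with its voltage reference and current limit as per-unit bases. Write its terminal voltage and converter-side current as $V=ve^{j\theta}$ and $I=(p-jq)e^{j\theta}$, so that $P=vp$ and $Q=vq$. It is convenient to use the rotated current

$$J=jI=(q+jp)e^{j\theta}.$$

Throughout, $\langle a,b\rangle=\operatorname{Re}(a^{\mathsf H}b)$.

Let $p_0=P^*\in[0,1)$ and $q_0=\sqrt{1-p_0^2}$. In the normal-control mode (NCM), the steady states form the segment $\{(1,p_0,q):|q|\le q_0\}$. Its ends

$$x^-=(1,p_0,q_0),\qquad x^+=(1,p_0,-q_0)$$

are reached at the LBV and the UBV.

A *law* $\mathcal C$ is a curve of points $x=(v,p,q)$ that contains this segment and satisfies $p^2+q^2\le1$. Here, a curve is a connected one-dimensional topological submanifold of $\mathbb R^3$. It lies in $v>0$ and has no endpoint, except that it may end at the origin $O$. The inverter has no absolute phase reference, so its terminal steady states are

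$$\Gamma=\{(ve^{j\theta},(q+jp)e^{j\theta}):x\in\mathcal C,\ \theta\in\mathbb R\}.$$

This set is a connected surface without boundary: a torus, a cylinder or a plane.

For example, the equivalent circuit of [2] has $|V+R_eI|=1$ with $R_e\ge0$ and $P=P^*$. For $P^*>0$, its law consists of the NCM segment and the two saturated arcs

$$p=p_0/v,\qquad q=\pm\sqrt{1-p^2},\qquad p_0\le v\le1.\tag{1}$$

### B. Network Model

Let $n$ inverters have references $V_{{\rm ref},k}$ and limits $\bar I_k$. Multiply the voltage and divide the current of inverter $k$ by $(\bar I_k/V_{{\rm ref},k})^{1/2}$. Both then have the unit $r_k=(V_{{\rm ref},k}\bar I_k)^{1/2}$, called the *size* of the inverter.

After this scaling, the network seen from the inverters has the admittance matrix $G-jB$. The matrices $G\succeq0$ and $B$ are real and symmetric, and include lines, transformers, impedance loads and filter capacitors. An *equilibrium* is a solution of

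$$J=\mathcal YV-F,\qquad \mathcal Y=B+jG,\qquad (V_k,J_k)\in r_k\Gamma_k.\tag{2}$$

The vector $F\in\mathbb C^n$ contains the rotated Norton currents of the stiff sources. Sags, swells and phase jumps change $F$. The *strength* of the network is $\lambda_{\min}(B)$.

For the single-inverter infinite-bus (SIIB) system, let the grid admittance be $Y_g=1/(R_g+jX_g)$ and the filter susceptance be $B_c$. Then

$$G=R_g|Y_g|^2,\qquad B=X_g|Y_g|^2-B_c,\qquad |F|=|Y_g|V_g.$$

### C. Collapse-Free Operation

The system is *collapse-free* if an equilibrium can be chosen for every $F\in\mathbb C^n$ so that it depends continuously on $F$. The operating point can then follow any slow change of the sources, meeting neither a saddle node nor a non-smooth fold. This definition does not ask for uniqueness, but it implies it.

**Lemma 1.** *A collapse-free system has exactly one equilibrium for every $F$.*

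*Proof.* Define $\Phi(V,J)=\mathcal YV-J$ on the connected $2n$-manifold $\prod_k r_k\Gamma_k$. A continuous choice of equilibrium is a continuous map $s$ with $\Phi\circ s=\mathrm{id}$. It is injective, so its image is open by invariance of domain. The image equals $\{y:s(\Phi(y))=y\}$, so it is also closed. Hence $s$ is onto and $\Phi$ is bijective. ∎

## III. Analytical Conditions for Collapse-Free Operation

### A. Two-Point Condition

Fix $\sigma>0$ and put $m=\sigma v-q$. A law is *$\sigma$-admissible* if it contains $O$, reaches arbitrarily large $v$, and satisfies

$$m\ge0,\qquad (v_1^2-v_2^2)(m_1^2-m_2^2)\ge(v_1p_2-v_2p_1)^2\tag{3}$$

at every point and for every pair of points, respectively.

For $v>0$, define

$$M(x)=\begin{bmatrix}m^2&p/v\\ p/v&-1/v^2\end{bmatrix}.\tag{4}$$

The second inequality in (3) is $\det(M(x_2)-M(x_1))\ge0$, which says that this difference is semidefinite. For points with $m\ge0$, write $x_1\preceq x_2$ when $M(x_1)\preceq M(x_2)$. This is a partial order, and (3) says that the law is totally ordered by it. By transitivity, (3) can be checked one arc at a time.

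**Lemma 2.** *For any real $\sigma$, a set of points satisfies (3) if and only if all pairs of their rotations satisfy*

$$\langle\Delta V,\Delta J\rangle\le\sigma|\Delta V|^2.\tag{5}$$

*Proof.* With $\psi=\theta_1-\theta_2$,

$$\sigma|\Delta V|^2-\langle\Delta V,\Delta J\rangle=v_1m_1+v_2m_2-(v_1m_2+v_2m_1)\cos\psi+(v_1p_2-v_2p_1)\sin\psi.\tag{6}$$

For $x_1=x_2$, this equals $2vm(1-\cos\psi)$, which gives the condition $m\ge0$. Given that condition, (6) is nonnegative for all $\psi$ exactly when

$$(v_1m_1+v_2m_2)^2-(v_1m_2+v_2m_1)^2\ge(v_1p_2-v_2p_1)^2.$$

The left side equals $(v_1^2-v_2^2)(m_1^2-m_2^2)$. ∎

Inequality (5) is unchanged when $\Gamma$ is multiplied by a size $r_k$.

**Lemma 3.** *Along a $\sigma$-admissible law, $v$ and $m$ are nondecreasing. The map $\mathcal J(V)=\{J:(V,J)\in\Gamma\}$ has a closed graph and nonempty compact convex values.*

*Proof.* By (3), differences of $v$ and of $m$ never have opposite signs, and equal $v$ implies equal $p$. Thus $v+m$ is injective on the curve. Being continuous, it increases strictly from its value $0$ at $O$. Both $v$ and $m$ are therefore nondecreasing, and $v\to\infty$, so $\Gamma$ is closed. Each level set of $v$ is a nonempty compact arc with constant $p$, that is, a segment or a point. ∎

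### B. Characterisation of Collapse-Free Laws

**Theorem 1.** *Let $\sigma>0$.*

*(i) Suppose that every inverter follows a $\sigma$-admissible law and that the network has strength above $\sigma$. Laws and sizes may differ between inverters. Then (2) has exactly one solution for every $F$, and*

$$|V(F)-V(F')|\le\frac{|F-F'|}{\lambda_{\min}(B)-\sigma}.\tag{7}$$

*In particular, the system is collapse-free.*

*(ii) If a law is not $\sigma$-admissible, there is a network of strength above $\sigma$, with at most two inverters following that law, which is not collapse-free. For some $F$, it has either no equilibrium or more than one.*

*(iii) If, in addition, $v_1\le v_2$ implies $P_1\le P_2$ on the law, the network in (ii) can be an SIIB system.*

*Proof of (i).* Since $B\succ0$, the matrix $\mathcal Y$ is invertible. Let $\mathcal J_k$ be the map of Lemma 3 for $r_k\Gamma_k$. The set-valued map

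$$J\mapsto\prod_k\mathcal J_k\big([\mathcal Y^{-1}(J+F)]_k\big)$$

sends the product of the discs $|J_k|\le r_k$ into itself. By Lemma 3 and Kakutani's theorem, it has a fixed point, which solves (2).

For two solutions with sources $F$ and $F'$, summing (5) over the inverters gives

$$\Delta V^{\mathsf H}B\,\Delta V-\langle\Delta V,\Delta F\rangle=\langle\Delta V,\Delta J\rangle\le\sigma|\Delta V|^2.$$

This proves (7) and uniqueness.

*Proof of (ii).* By Lemma 1, it suffices to find a network on which $\Phi$ is not bijective. If $v$ is bounded, $\Phi$ is not onto for any SIIB system. If $O\notin\mathcal C$, the equilibria for $F=0$ are either absent or contain a circle of rotations.

In the remaining case, Lemma 2 gives two terminal states with $\Delta V_1\ne0$ and

$$w=\Delta J_1/\Delta V_1=\sigma+a+jc,\qquad a>0.$$

If $c\ge0$, choose the SIIB system with $B+jG=w$. Both states are then equilibria for the same $F$.

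If $c<0$, add a second inverter of size $r$. Take its two states to be $x^+$ at angle $\vartheta$ and $x^-$ at angle $-\vartheta$, with $\vartheta>0$ small. With $d=q_0\cos\vartheta+p_0\sin\vartheta$,

$$\Delta V_2=2jr\sin\vartheta,\qquad \Delta J_2=-2rd.$$

Choose $r^2=|c||\Delta V_1|^2/(2d\sin\vartheta)$. The two-component differences then satisfy

$$\Delta V^{\mathsf H}\Delta J=(\sigma+a+j|c|)\,|\Delta V_1|^2.$$

Moreover, $|\Delta V_2|^2=2|c||\Delta V_1|^2\sin\vartheta/d\to0$ as $\vartheta\to0$. For small $\vartheta$, the real part of $\Delta V^{\mathsf H}\Delta J$ therefore exceeds $\sigma|\Delta V|^2$.

Rotate the pair of states of each inverter so that $\xi=\Delta V$ is real. The vectors $y_1=\operatorname{Re}\Delta J-\sigma\xi$ and $y_2=\operatorname{Im}\Delta J$ satisfy $\xi^{\mathsf T}y_i>0$. The matrices

$$A_i=\frac{y_iy_i^{\mathsf T}}{\xi^{\mathsf T}y_i}+\mathrm{Id}-\frac{\xi\xi^{\mathsf T}}{|\xi|^2}$$

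are thus positive definite, with $A_i\xi=y_i$. Set $B=\sigma\,\mathrm{Id}+A_1$ and $G=A_2$. This passive two-port, which may contain transformers, has strength above $\sigma$. It satisfies $\mathcal Y\Delta V=\Delta J$, so it has two equilibria for one $F$.

*Proof of (iii).* Only the case in which $O\in\mathcal C$ and (3) fails remains. It suffices to find a violating pair with $c\ge0$.

The assumption gives $P\ge0$. If $m<0$ at some point, two rotations of that point give $w=(q+jp)/v$, as required.

Otherwise, (3) fails for a pair $x_1,x_2$. Equal voltages would give equal $p$ and hence no violation, so $v_1\ne v_2$. Put $K_i=q_i+jp_i$. Then

$$w(\psi)=\frac{K_1e^{j\psi}-K_2}{v_1e^{j\psi}-v_2}=\frac{v_1K_1-v_2K_2}{v_1^2-v_2^2}+\frac{v_1K_2-v_2K_1}{v_1^2-v_2^2}\cdot\frac{v_2e^{j\psi}-v_1}{v_1e^{j\psi}-v_2}.\tag{8}$$

The last factor runs over the unit circle, so $w$ traces a circle. Its rightmost point has real part above $\sigma$. The imaginary part of that point is that of the centre, namely $(P_1-P_2)/(v_1^2-v_2^2)\ge0$. ∎

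**Remark 1.** The last construction also locates the failure. On the resulting SIIB system, the grid voltage that sustains the point $x$ is

$$V_g(x)=\frac{|(B+jG)v-(q+jp)|}{|Y_g|}.\tag{9}$$

It takes equal values at $x_1$ and $x_2$, so it has a turning point on the arc between them.

### C. Relation to the Boundary Slopes of the CCL

Consider two points with equal $P$, with $m\ge0$, and with $v_1<v_2$. Since $p/v=P/v^2$, (4) gives

$$x_1\preceq x_2\iff m_1^2+p_1^2\le m_2^2+p_2^2.\tag{10}$$

At full current, $m^2+p^2=\sigma^2v^2-2\sigma Q+1$.

On the injecting arc of (1), $Q=\sqrt{v^2-p_0^2}$, and this expression increases with $v$ where $\sigma Q>1$. Passing the LBV therefore requires $\sigma q_0\ge1$. This is the worst case of the slope condition $C^->0$ in [2]. In the present notation, that condition reads $q_0>B/(B^2+G^2)$, and the supremum of its right side over $B>\sigma$ is $1/\sigma$.

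The absorbing arc of (1) leaves $x^+$ towards lower voltage. A point on it close to $x^+$ has smaller $v$ but larger $m^2$ than $x^-$, which violates (3) for every $\sigma$. This corresponds to the result $C^+<0$ in [2].

## IV. Attainable Operating Points

### A. Threshold and Ride-Through Envelope

**Theorem 2.** *Let $\sigma>0$ and $0\le p_0<1$.*

*(i) A $\sigma$-admissible law exists if and only if $\sigma\ge q_0$. One such law consists of the NCM segment and*

$$(p,q)=\begin{cases}\big(p_0v,\ \min\{\sigma v,\sqrt{1-p_0^2v^2}\}\big),&0\le v<1,\\[1mm] \big(p_0/v,\ -\sqrt{1-p_0^2/v^2}\big),&v>1.\end{cases}\tag{11}$$

*(ii) Let $\sigma\ge q_0$. Finitely many points with $v>0$ and $p^2+q^2\le1$ lie on a common $\sigma$-admissible law if and only if they satisfy (3) together with $x^-$ and $x^+$.*

*(iii) In particular, for $\sigma\ge q_0$ and $0<v<1$, the currents attainable by $\sigma$-admissible laws are exactly those satisfying*

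$$p^2+q^2\le1,\qquad q\le\sigma v,\qquad(\sigma v-q)^2+\frac{(p-p_0v)^2}{1-v^2}\le(\sigma-q_0)^2.\tag{12}$$

The threshold in (i) is imposed by the NCM point $x^-$ itself. A suitably designed limiter therefore needs no additional grid strength, and $\sigma=1$ is sufficient at every setpoint in $[0,1)$.

Under overvoltage, (11) keeps the full power and the full current. The upper collapse found in [2] is thus avoidable at no steady-state cost. Under a sag, (12) shows that every admissible law must satisfy

$$q\le\sigma v,\qquad P\le P^*v^2+(\sigma-q_0)\,v\sqrt{1-v^2}.\tag{13}$$

At $\sigma=q_0$, the only possible sag response is the constant admittance $(p,q)=(p_0v,q_0v)$.

### B. Construction of Admissible Laws

The main step is to join two ordered points without exceeding the current limit.

**Lemma 4.** *Let $x_1\preceq x_2$ be distinct points with $m\ge0$ and $p^2+q^2\le1$. They are joined by a strictly increasing arc on which both constraints hold.*

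*Proof.* If $v_1=v_2$, then $p_1=p_2$, and the straight segment suffices.

Otherwise $v_1<v_2$. Let $w=\beta+j\gamma$ be the rightmost point of the circle (8). By Lemma 2, $\beta\le\sigma$. The corresponding rotations satisfy $J_i=wV_i-f$ for a common $f$. A joint rotation makes $f$ real and nonnegative. If $f=0$, the ray $J=wV$ joins the points, with $p/v$ constant and $m$ nondecreasing.

Suppose that $f>0$. At a point $V=a+jb$ with $J=wV-f$,

$$P=\gamma v^2+fb,\qquad \beta v-q=fa/v.\tag{14}$$

Since $\gamma=(P_2-P_1)/(v_2^2-v_1^2)$, the voltages $V_1$ and $V_2$ have the same imaginary part $b$. With $\beta$ in place of $\sigma$, expression (6) is nonnegative for all $\psi$. Its mean over $\psi$ is $f(a_1+a_2)$, so $a_1+a_2\ge0$. Together with $v_2>v_1$, this gives $a_2>|a_1|$.

Follow $V=a+jb$ and $J=wV-f$ for $|a_1|\le a\le a_2$. The current stays on the chord from $J_1$ to $J_2$, so $|J|\le1$. The voltage magnitude increases strictly. By (14), $\beta v-q\ge0$, and the matrix (4) formed with $\beta$ is

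$$\begin{bmatrix}f^2&\gamma\\ \gamma&0\end{bmatrix}-\frac1{v^2}\begin{bmatrix}f^2b^2&-fb\\-fb&1\end{bmatrix}.$$

This matrix is increasing in $v$. By Lemma 2, the arc satisfies (5) with $\beta$, hence with $\sigma$, and hence it satisfies (3).

If $a_1\ge0$, the arc starts at $x_1$. If $a_1<0$, it starts at a point with the same $v$ and $p$ as $x_1$ and a smaller $q$. A straight segment joins $x_1$ to that point. ∎

*Proof of Theorem 2.* For (i), the condition $m\ge0$ at $x^-$ gives $\sigma\ge q_0$. Conversely, if $\sigma\ge q_0$, then (11) and the NCM segment form a continuous curve from $O$. For $v\le1$, the ratio $p/v$ is constant and $m$ is nonnegative and nondecreasing, so $M$ is nondecreasing. For $v>1$, the power is constant and

$$m^2+p^2=\sigma^2v^2+2\sigma\sqrt{v^2-P^2}+1\tag{15}$$

increases with $v$. Hence (10) applies, and the law is admissible.

For (ii), necessity is immediate. For sufficiency, sort the given points together with $x^\pm$, and join consecutive points by Lemma 4. Any point between $x^-$ and $x^+$ has $v=1$ and $p=p_0$, so the resulting arc contains the NCM segment.

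Join the least point to $O$ by a ray. From the greatest point, decrease $q$ to $-\sqrt{1-p^2}$. Then let $v\to\infty$ at constant $P$ and full absorbing current, which is increasing by (10) and (15). The result is a curve, parametrised by $v+m$, and it satisfies (3) by transitivity.

For (iii), conditions (12) state that $x$ respects the limit, that $m\ge0$, and that $x\preceq x^-$. Since $x^-\preceq x^+$, part (ii) applies. ∎

## V. Dynamic Realisation With a Circular Current Limiter

### A. Plant and Control Structure

From now on, $J$ denotes the limited current command and $J_c$ the actual rotated converter current. The *plant* is the map from $J$ to $(V,J_c)$ in the frame rotating at the source frequency $\omega_0$. It contains the current loops, filters, lines and loads.

The plant is assumed to be a finite-dimensional, exponentially stable, complex-linear and time-invariant system with constant sources. Its proper transfer matrices $T_V$ and $T_J$ satisfy $T_V(0)=\mathcal Y^{-1}$ and $T_J(0)=\mathrm{Id}$.

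Choose $g>\sigma$, and put $\mu=g-\sigma$ and $x_0=1/(2g)$. Each inverter has two complex states $e$ and $z$, and runs

$$\begin{aligned}\tau\dot z&=V-x_0J_c-z,\\ J&=\operatorname{sat}\big((e-z)/x_0\big),\qquad U=z+x_0J,\\ \dot e&\in\eta\,\big[\mathcal J(U)-J-\mu(e-U)\big].\end{aligned}\tag{16}$$

The inverter index is omitted. The function $\operatorname{sat}$ is the CCL, that is, radial projection onto the disc of radius $r_k$. The command therefore never exceeds the limit. The last term is a back-calculation anti-windup. There is no algebraic loop, and only local measurements are used.

The map $\mathcal J$ is set-valued on the NCM circle, so solutions are absolutely continuous functions satisfying (16) almost everywhere.

**Remark 2.** The controller is a droop controller in normal operation. When the limiter is inactive, $U=e$. Take $r_k=1$, and write $e=|e|e^{j\delta}$ and $J=(q+jp)e^{j\delta}$. By Lemma 3, the circle $|e|=1$ attracts from both sides while $|q|<q_0$. On that circle,

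$$\dot\delta=\eta(P^*-p),\qquad x_0\tau\dot J=e-V+\tau\dot e+x_0(J_c-J).$$

These are power–frequency droop and an integral voltage loop with feedforward.

**Remark 3.** The terminal steady states of (16) are exactly those of the law. In steady state, $U=V$ and $e-U=\nu J$ with $\nu\ge0$, so $(1+\mu\nu)J\in\mathcal J(V)$. A positive $\nu$ requires $J$ to be at the limit, which is then impossible. Conversely, every state of the law is a steady state with $e=V$ and $z=V-x_0J$.

### B. Global Exponential Stability

**Theorem 3.** *Let every inverter run (16) with a $\sigma$-admissible law and an arbitrary gain $\eta_k>0$. Let the plant be as above, with strength above $g$.*

*(i) There is a $\tau_0$, depending only on the plant and $g$, such that the following holds when all $\tau_k>\tau_0$. For every constant source vector, the closed loop has exactly one equilibrium, and it is globally exponentially stable.*

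*(ii) Suppose also that the network consists of resistors, inductors and ideal transformers, and has strength at least $\rho g$ with $\rho>1$. Suppose that the current loops are first order with a common time constant. Then one may take*

$$\tau_0=\frac{2}{\omega_0\sqrt{\rho-1}}.\tag{17}$$

*Proof of (i).* By Lemma 3, the closed-loop right-hand side is upper semicontinuous, with nonempty compact convex values and linear growth. Solutions therefore exist for all positive time [14]. Theorem 1 and Remark 3 give a unique equilibrium $(V^*,J^*)$, with $e^*=U^*=V^*$. A tilde denotes the deviation from it.

Consider one inverter, and let $n=e-U$. Let $J_d\in\mathcal J(U)$ be the value selected in (16). The vector $n$ is zero or an outward normal to the current disc at $J$, and $J_d$ lies in that disc. Hence $\langle n,J_d-J\rangle\le0$. By (5), $\langle\tilde U,J_d-J^*\rangle\le\sigma|\tilde U|^2$. Since $\tilde e=\tilde U+n$,

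$$\begin{aligned}\frac{d}{dt}\frac{|\tilde e|^2}{2\eta}&=\langle\tilde U+n,\ J_d-J-\mu n\rangle\\ &\le g|\tilde U|^2-\langle\tilde U,\tilde J\rangle-\mu\big(|\tilde U|^2+\langle\tilde U,n\rangle+|n|^2\big)\\ &\le\frac{|2g\tilde z|^2-|\tilde J|^2}{4g}-\frac{3\mu}{4}|\tilde e|^2.\end{aligned}\tag{18}$$

The last step uses $\tilde U=\tilde z+\tilde J/(2g)$ and

$$|\tilde U|^2+\langle\tilde U,n\rangle+|n|^2=\tfrac34|\tilde U+n|^2+\tfrac14|\tilde U-n|^2.$$

The plant and the $z$-filters form a stable linear system from $\tilde J$ to $2g\tilde z$. Its transfer matrix is

$$S(s)=\operatorname{diag}\Big(\frac1{1+\tau_ks}\Big)N(s),\qquad N=2gT_V-T_J.$$

For $J=\mathcal YV$,

$$|2gV-J|^2=|J|^2+4g\big(g|V|^2-V^{\mathsf H}BV\big).\tag{19}$$

Thus $\|N(0)\|<1$. The function $N$ is continuous and bounded on the imaginary axis, so $\|S\|_\infty<1$ once all $\tau_k$ exceed some $\tau_0$.

Let $\chi$ be the state deviation of this linear system. The strict bounded-real lemma [15] gives a positive definite quadratic form $W$ and an $\varepsilon>0$ such that

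$$\dot W(\chi)\le\frac{|\tilde J|^2-|2g\tilde z|^2}{4g}-\varepsilon|\chi|^2.$$

Adding (18) for all inverters gives

$$\frac{d}{dt}\Big(W+\sum_k\frac{|\tilde e_k|^2}{2\eta_k}\Big)\le-\varepsilon|\chi|^2-\frac{3\mu}{4}|\tilde e|^2.$$

This holds along every solution and proves global exponential stability.

*Proof of (ii).* The admittance matrix of an RL network has the Foster form [16]

$$Y(\lambda)=A_\infty+\sum_i\frac{A_i}{\lambda+a_i},$$

with real positive semidefinite matrices $A_\infty,A_i$ and numbers $a_i\ge0$. Put $\Omega=\omega_0+\omega=t\omega_0$, with $t\ne0$. Then

$$jY(j\Omega)=B(\Omega)+jG(\Omega),\qquad B(\Omega)=\sum_i\frac{A_i\Omega}{a_i^2+\Omega^2}.$$

The common current-loop factor has modulus at most one, so

$$\|N(j\omega)\|\le\big\|2g\,(jY(j\Omega))^{-1}-\mathrm{Id}\big\|.$$

For a unit vector $V$, define

$$y=|V^{\mathsf H}Y(j\Omega)V|/g,\qquad \beta=V^{\mathsf H}B(\Omega)V/g.$$

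Termwise comparison with $t=1$ shows that $\beta$ has the sign of $t$ and that

$$y\ge|\beta|\ge\rho\min\{|t|,1/|t|\}.$$

The poles and zeros of the scalar function $V^{\mathsf H}Y(\lambda)V$ interlace on the nonpositive real axis, with a pole nearest the origin. Hence $y$ is nonincreasing in $|t|$, and $y\ge\rho/\max\{1,|t|\}$.

Let $h=|t-1|\,y$. The key estimate is

$$(\rho-1)(1-\beta)\le h^2.\tag{20}$$

For $t>0$, put $t'=\min\{t,1/t\}$, so that $\beta\ge\rho t'$ and $h\ge\rho(1-t')$. If $\rho t'\ge1$, the left side of (20) is nonpositive. Otherwise, $h\ge\rho-1$ and $h\ge1-\beta$, which gives (20). For $t<0$, $h\ge\max\{\rho,|\beta|\}$, so the left side is at most $(h-1)(h+1)$.

Now apply (19) at frequency $\Omega$, using $|J|\ge gy$. With (17) and (20), this gives

$$\|N(j\omega)\|^2\le1+\omega^2\tau_0^2.$$

By continuity, the bound also holds at $t=0$. For $\tau_k>\tau_0$, it follows that $\|S(j\omega)\|<1$ at every $\omega\ne0$. Also, $\|S(0)\|<1$ and $S(j\omega)\to0$ as $|\omega|\to\infty$. Hence $\|S\|_\infty<1$, and the proof of (i) applies. ∎

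The constant $g$ can be chosen arbitrarily close to $\sigma$, so every strength above $\sigma$ is covered. Conversely, Theorem 1(ii) shows that an inadmissible law has no equilibrium, or several, on some network of such strength. No controller with that steady-state law can be globally asymptotically stable there.

At 60 Hz and $\rho=2$, (17) gives $\tau_0=5.3$ ms. Networks with capacitors are covered by part (i), but lightly damped resonances can require a much larger value.

## VI. Application

The SIIB system of [2] has $R_g=0.021$, $X_g=0.24$ and $B_c=0.066$ p.u., with $\bar I=V_{\rm ref}=1$. Thus $G=0.362$ and $B=4.069$.

For $P^*=0.97$, $q_0=0.243$. The CCL loses its equilibrium at both activation boundaries, $V_g=0.933$ and $V_g=1.049$. Passing even the lower boundary on all grids of strength above $\sigma$ would require $\sigma\ge1/q_0=4.11$. In contrast, Theorem 2 provides collapse-free laws for every $\sigma\ge0.243$.

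Table I evaluates (11) and (9) for $\sigma=4$. The entries are closed-form values, not simulation results.

**Table I. Equilibria of law (11) for $P^*=0.97$ and $\sigma=4$.**

| $V_g$ | $v$ | $p$ | $q$ | $P$ |
|---|---|---|---|---|
| 1.321 | 1.200 | 0.808 | −0.589 | 0.970 |
| 1.049 (UBV) | 1.000 | 0.970 | −0.243 | 0.970 |
| 0.933 (LBV) | 1.000 | 0.970 | 0.243 | 0.970 |
| 0.776 | 0.900 | 0.873 | 0.488 | 0.786 |
| 0.289 | 0.500 | 0.485 | 0.875 | 0.243 |
| 0.036 | 0.243 | 0.236 | 0.972 | 0.057 |

The NCM range is unchanged, and the equilibrium now continues through both boundaries. Outside that range, the inverter uses its full current for all $V_g\ge0.036$. Below this value, the current decreases linearly to zero. By Theorem 1, the same law remains collapse-free when the infinite bus is replaced by any network of such inverters with strength above 4.

## VII. Conclusion

This paper has characterised the current-limiting laws that keep a GFM inverter collapse-free on all linear networks above a given strength. The condition is local to each inverter and can be solved exactly. A hard current limit need not cause any loss of equilibrium: the overvoltage collapse of the CCL can be removed without reducing power, while sags require the reductions described by (12). Every admissible law has a droop realisation with a circular limiter. With a sufficiently large voltage-loop time constant, it is globally exponentially stable on stable linear network dynamics.

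The results assume balanced operation and stiff sources at a common frequency. The limit is enforced on the current command. Islanded operation, virtual inertia, and dc-side and modulation limits are not treated, and the controller has not been tested in simulation or hardware.
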